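\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Convex Bethe free energy and bounded susceptibility\\ on graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loopy belief propagation has a unique fixed point when the Bethe free energy is strictly convex. We determine what this property of the approximation says about the exact model. We consider binary pairwise Markov random fields with bounded degrees and bounded couplings of arbitrary signs, and assume that the girth is large in terms of these bounds and of a convexity margin. We prove that the Bethe free energy is uniformly convex if and only if the exact correlation matrix is bounded uniformly in the external field. In that case the Hessians of the exact and the Bethe free energies agree in operator norm, up to an error that is exponentially small in the girth and independent of the number of nodes. The errors of the log-partition function per node and of the beliefs in mean square are then exponentially small too, and for bounded fields the Glauber dynamics on $N$ nodes mixes in $O(N\log N)$ steps.
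\end{abstract}

\section{Introduction}
A binary pairwise Markov random field (MRF) is an Ising model on a finite graph, with a coupling on each edge and a field at each node. Its partition function and marginals are hard to compute. They are commonly estimated by the Bethe approximation \cite{Bethe}, whose stationary points are the fixed points of the Loopy Belief Propagation (LBP) algorithm \cite{YFW}.

The loop series of Chertkov and Chernyak \cite{CC} expresses the error of this approximation as a sum over subgraphs. Watanabe and Fukumizu \cite{WF} derived the series from secondary messages, which cross an edge $ij$ at a rate $\beta_{ij}$. They proposed using these variables to explain an empirical observation \cite{MK}: good behaviour of LBP and accuracy of the approximation tend to occur together. They later showed that the $\beta_{ij}$ determine the Hessian of the Bethe free energy, and used this to study the uniqueness of the fixed point \cite{WFzeta}.

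It is harder to pass from this Hessian to the exact model. The classical accuracy theorems assume ferromagnetic couplings \cite{DM,Ruozzi}, or decay of correlations on the computation tree under the worst boundary condition \cite{TJ,Weitz}. At degree $d$ and for arbitrary fields, the second assumption requires couplings of order $1/d$. In a frustrated model the Bethe free energy can stay convex up to couplings of order $1/\sqrt d$. This is due to cancellations, which estimates by absolute values do not see.

In this paper we compare two numbers attached to the couplings. The first, $\delta_B$, is the infimum over all beliefs of the smallest eigenvalue of the normalized Bethe Hessian. The second, $\chi$, is the supremum over all external fields of the largest eigenvalue of the exact correlation matrix. Boundedness of $\chi$ is the property known as spectral independence \cite{ALO}, required for all fields.

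The main result is theorem \ref{main}. Suppose that degrees and couplings are bounded, that one of $\delta_B$ and $1/\chi$ is at least $\delta>0$, and that the girth $g$ is large in terms of these constants. Then the exact Hessian and the Bethe Hessian differ everywhere by at most $e^{-cg}$ in operator norm. In particular,
\[
|\delta_B-1/\chi|\le e^{-cg}.
\]
Thus, in the limit of large girth, the Bethe free energy loses uniform convexity exactly where the worst-case susceptibility of the exact model diverges. No assumption is made on the signs of the couplings, and the graph need not be random or regular.

Under the same hypotheses, theorem \ref{accuracy} bounds the errors of the Bethe partition function and of the beliefs, and corollary \ref{mixing} gives optimal mixing of the Glauber dynamics. These results concern the fixed points of LBP. We do not prove that a particular message schedule converges.

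Section 2 introduces the two free energies and their Hessians. Section 3 derives the identities that describe conditioning on one spin. Section 4 shows that the Bethe approximation nearly satisfies these identities. Section 5 proves the main theorem and compares it with earlier work. Section 6 treats the partition function, the marginals and sampling, and gives an example.

\section{Bethe approximation and its Hessian}
\subsection{Pairwise Markov random field}
Let $G=(V,E)$ be a simple graph with $N$ nodes, and let $N(i)$ be the set of neighbours of $i$. Throughout, all degrees are at most $\Delta$, every cycle has length at least $g$, and the couplings satisfy $|J_{ij}|\le K$. For $h\in\mathbb R^V$ we consider
\begin{equation}
p(x)=\frac1{Z(h)}\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V. \label{MRF}
\end{equation}
Let $m(h)$ be the mean of $x$, and let $R(h)$ be the matrix of correlation coefficients. We put
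\[
\chi:=\sup_h\lambda_{\max}(R(h)).
\]
The map $h\mapsto m(h)$ is a bijection onto $(-1,1)^V$. The exact free energy is
\[
F(m):=\sup_h\{h\cdot m-\log Z(h)\}.
\]
At $m(h)$ its gradient is $h$, and its Hessian is the inverse of the covariance matrix.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\succeq$ for the order of symmetric matrices.

\subsection{Bethe free energy}
For $m\in(-1,1)^V$ let $b_i(x_i)=(1+m_ix_i)/2$. Let $b_{ij}$ be the positive distribution with marginals $b_i,b_j$ and cross ratio
\[
\frac{b_{ij}(+,+)\,b_{ij}(-,-)}{b_{ij}(+,-)\,b_{ij}(-,+)}=e^{4J_{ij}}=:\alpha_{ij}.
\]
The Bethe free energy, minimized over the pair beliefs, is
\begin{equation}
F_B(m):=\sum_{i}\sum_{x_i}b_i\log b_i+\sum_{ij\in E}U_{ij},\qquad
U_{ij}:=\sum_{x_i,x_j}b_{ij}\Big(\log\frac{b_{ij}}{b_ib_j}-J_{ij}x_ix_j\Big). \label{FB}
\end{equation}
The Bethe partition function is given by $\log Z_B(h):=\max_m\{h\cdot m-F_B(m)\}$. The fixed points of LBP correspond to the solutions of $\nabla F_B(m)=h$ \cite{YFW}. On a forest $F_B=F$.

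Let $\beta_{ij}(m)$ be the correlation coefficient of $b_{ij}$. This is the edge variable of \cite{WF}. With $s_i=\sqrt{1-m_i^2}$, define
\[
H(m):=\diag(s)\,\nabla^2F_B(m)\,\diag(s),\qquad \delta_B:=\inf_m\lambda_{\min}(H(m)).
\]
Inverting the $2\times2$ covariance matrix of each edge gives
\begin{equation}
H_{ii}=1+\sum_{j\in N(i)}\frac{\beta_{ij}^2}{1-\beta_{ij}^2},\qquad
H_{ij}=-\frac{\beta_{ij}}{1-\beta_{ij}^2}\quad(ij\in E), \label{H}
\end{equation}
and all other entries are zero.

If $\delta_B>0$, then $F_B$ is strictly convex and LBP has one fixed point for every field. If $\delta_B<0$, choose $m$ at which $H(m)$ has a negative eigenvalue and put $h=\nabla F_B(m)$. Then $m$ and a maximizer of $h\cdot m'-F_B(m')$ are two different fixed points. So $\delta_B=0$ is the threshold for uniqueness at all fields.

Each of the bounds $\delta_B\ge\delta$ and $\chi\le1/\delta$ passes to induced subgraphs. To see this, let $m_i\to1$, respectively $h_i\to\infty$, at the deleted nodes.

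From now on we fix $\delta\in(0,1]$. The constants in $O(\cdot)$ and the constants $c>0$ depend only on $\Delta$, $K$ and $\delta$. The value of $c$ may decrease from line to line.

\section{Pinning identities}
\subsection{Occupation variables}\label{occupation}
Fix a field $h$. Reversing spins changes the signs of some couplings and conjugates both Hessians by a diagonal matrix of signs. It leaves $\delta_B$ and $\chi$ unchanged. We may therefore assume that $h_i\le0$ for all $i$.

In the variables $n_i=(1+x_i)/2$, the weight in (\ref{MRF}) is proportional to
\[
\prod_i\lambda_i^{n_i}\prod_{ij\in E}\alpha_{ij}^{n_in_j}
\]
for suitable activities $\lambda_i>0$. Conditioning on $n_i=1$ is called \emph{pinning} $i$. It has the same effect as deleting $i$ and multiplying the activity of each neighbour $j$ by $\alpha_{ij}$.

For $t\ge0$ and $S\subset V$, the \emph{model $(t,S)$} is obtained by multiplying all activities by $e^{-t}$ and pinning the nodes of $S$. It is an MRF on the subgraph $G_S$ induced by $V\setminus S$. Given all other spins, the odds of $n_j=1$ are at most $\Lambda e^{-t}$, where $\Lambda=e^{2K\Delta}$. Hence its densities $\rho_j=\Pr(n_j=1)$ satisfy
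\begin{equation}
\rho_j\le\Lambda e^{-t},\qquad 1-\rho_j\ge(1+\Lambda)^{-1}. \label{density}
\end{equation}
In sections 3 and 4 we regard the free energies as functions of $\rho=(1+m)/2$. We write $P=\diag(\rho)$ and $v_j=\rho_j(1-\rho_j)$.

\begin{lem}\label{smooth}
We have $\beta_{ij}=\kappa_{ij}\sqrt{v_iv_j}$, where $\kappa_{ij}$ is an analytic function of $(\rho_i,\rho_j,J_{ij})$ on a neighbourhood of $[0,1]^2\times[-K,K]$. The function $U_{ij}$ is analytic there too, and it is affine in $\rho_j$ when $\rho_i=0$.
\end{lem}
\begin{proof}
Write $b_{ij}/(b_ib_j)=1+\kappa(n_i-\rho_i)(n_j-\rho_j)$. Then $\beta_{ij}=\kappa\sqrt{v_iv_j}$, and the cross ratio condition is
\begin{equation}
\log\frac{(1+\kappa(1-\rho_i)(1-\rho_j))\,(1+\kappa\rho_i\rho_j)}
{(1-\kappa(1-\rho_i)\rho_j)\,(1-\kappa\rho_i(1-\rho_j))}=4J_{ij}. \label{kappa}
\end{equation}
Fix $(\rho_i,\rho_j)$ in the closed square. On the interval of $\kappa$ where the four factors are positive, the left side has positive derivative and runs from $-\infty$ to $\infty$. So the solution is unique, and it is analytic by the implicit function theorem. Since the four factors are positive, $U_{ij}$ is analytic. When $\rho_i=0$, the logarithmic term of $U_{ij}$ vanishes and the other term is affine.
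\end{proof}

\begin{lem}\label{finite}
Consider an MRF on a subgraph of $G$, with couplings $J$ and any fields. The law of $(n_k)_{k\ne i}$ given $n_i=1$ has density between $1/L$ and $L:=e^{4K\Delta}$ with respect to its unconditional law.
\end{lem}
\begin{proof}
The density is $\Pr(n_i=1\mid (n_k)_{k\ne i})/\Pr(n_i=1)$. The numerator varies by a factor of at most $L$, and the denominator is its average.
\end{proof}

Put $\theta=1/(L(1+\Lambda))$. If the densities of a model satisfy (\ref{density}), then they lie in the box $\mathcal B=[0,1-\theta]^{V\setminus S}$ both before and after one node is pinned. Here the pinned node is assigned density zero, since it has been deleted.

\subsection{Pair correlations}
For an MRF with densities $\rho$, define the symmetric matrix $W$ by
\[
W_{jk}=\frac{\Pr(n_j=n_k=1)}{\rho_j\rho_k}-1\quad(j\ne k),\qquad W_{jj}=-1.
\]
The covariance matrix of $n$ is $\Gamma=P+PWP$. On the Bethe side, $\nabla^2_\rho F_B=P^{-1}-C$, where
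\begin{equation}
C(\rho):=-\diag\Big(\frac1{1-\rho_j}\Big)-\sum_{jk}\nabla^2_\rho U_{jk}. \label{C}
\end{equation}
The sum runs over the edges of the graph under consideration. Row $k$ of $C$ is supported on $N[k]:=N(k)\cup\{k\}$ and depends only on the densities there. By lemma \ref{smooth}, its entries and their first two derivatives are $O(1)$ on $\mathcal B$. The Bethe counterpart of $W$ is
\[
W_B(\rho):=(I-CP)^{-1}C .
\]
In the theory of liquids, this relation between $C$ and $W_B$ is called the Ornstein--Zernike equation.

\begin{lem}\label{OZ}
Let $\rho\in\mathcal B$ and $A=\{j:\rho_j>0\}$. Suppose that $\nabla^2_\rho F_B$ for the subgraph induced by $A$ is invertible. Let $\Gamma_B$ be its inverse, extended by zero outside $A\times A$. Then $I-CP$ is invertible, and
\[
W_B=C+C\Gamma_BC,\qquad (I-CP)^{-1}=I+W_BP,\qquad \Gamma_B=P+PW_BP .
\]
The block of $W_B$ on $A\times A$ is the matrix $W_B$ of the induced subgraph.
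\end{lem}
\begin{proof}
By the last assertion of lemma \ref{smooth}, the block of $C$ on $A\times A$ is the matrix $C$ of the induced subgraph. Hence $\Gamma_B-PC\Gamma_B=P$, and so $(I-CP)(I+C\Gamma_B)=I$. The assertions follow from these two identities.
\end{proof}

If $H\succeq\delta/2$ on the induced subgraph, then $\|\Gamma_B\|=O(1)$. In that case $W_B$ and $(I-CP)^{-1}$ have norm $O(1)$. On a forest $W_B=W$.

\subsection{Pinning one node}
For a vector $\xi$ we write $D_\xi=\diag(\xi)$. The unit vector at node $i$ is $e_i$.

\begin{lem}\label{pin}
Let $\xi=We_i$ and $D=I+D_\xi$. After pinning $i$, the densities are $\rho'=\rho+P\xi$. If $W'$ is the matrix $W$ of the pinned model, then
\begin{align}
\lambda_i\frac{\partial\rho}{\partial\lambda_i}&=\rho_i\,(e_i+P\xi),\label{drho}\\
\lambda_i\frac{\partial W}{\partial\lambda_i}&=\rho_i\big[D(W'-W)D+D_\xi WD_\xi+\xi\xi^\T\big].\label{dW}
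\end{align}
Since $D_{ii}=0$, row and column $i$ of $W'$ need not be defined.
\end{lem}
\begin{proof}
The formula for $\rho'$ restates the definition of $W$. For any function $f$ of the spins,
\[
\lambda_i\,\partial\,\mathbb Ef/\partial\lambda_i=\rho_i\,(\mathbb E[f\mid n_i=1]-\mathbb Ef).
\]
This gives (\ref{drho}). For distinct $i,j,k$, the quotient rule gives
\[
\lambda_i\frac{\partial W_{jk}}{\partial\lambda_i}
=\rho_i\big[(1+\xi_j)(1+\xi_k)(1+W'_{jk})-(1+\xi_j+\xi_k)(1+W_{jk})\big],
\]
which is the $(j,k)$ entry of (\ref{dW}). For $j=i\ne k$, both sides of (\ref{dW}) equal $-\rho_i\xi_k(1+\xi_k)$. On the diagonal both sides vanish.
\end{proof}

Next we measure how far $W_B$ is from satisfying (\ref{dW}). Given $i$ and $\xi$, put $\rho'=\rho+P\xi$ and $\eta=e_i+P\xi$. A prime denotes evaluation at $\rho'$, and $\partial_\eta$ denotes the derivative at $\rho$ in the direction $\eta$. For a vector $y$ define
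\[
u=(C'-C)y,\qquad r=D_\xi y+P'u,
\]
\begin{equation}
Q_i:=y^\T(C'-C-\partial_\eta C)y+2y^\T D_\xi u+u^\T P'u+r^\T W_B'r. \label{Q}
\end{equation}

\begin{lem}\label{algebra}
Suppose that $I-CP$ and $I-C'P'$ are invertible. Then, for $z=(I-PC)y$ and $D=I+D_\xi$,
\begin{equation}
z^\T\big[D(W_B'-W_B)D+D_\xi W_BD_\xi-\partial_\eta W_B\big]z=Q_i-(W_Bz)_i^2. \label{defect}
\end{equation}
For an MRF on a forest and $\xi=We_i$, we have $Q_i=0$ for every $y$.
\end{lem}
\begin{proof}
Put $w=Cy$, so that $z=y-Pw$ and $W_Bz=w$. Since $P'=DP$, we have $Dz=(I-P'C')y+r$. Also $W_B'(I-P'C')y=C'y=w+u$. Therefore
\begin{align*}
z^\T DW_B'Dz&=(Dz+r)^\T(w+u)+r^\T W_B'r,\\
z^\T(DW_BD-D_\xi W_BD_\xi)z&=z^\T w+2z^\T D_\xi w,\\
z^\T(\partial_\eta W_B)z&=y^\T(\partial_\eta C)y+w_i^2+w^\T PD_\xi w .
\end{align*}
The third line uses $\partial_\eta W_B=(I-CP)^{-1}(\partial_\eta C)(I-PC)^{-1}+W_BD_\eta W_B$. Expanding the first line gives
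\begin{align*}
(Dz+r)^\T w&=z^\T w+2z^\T D_\xi w+w^\T PD_\xi w+u^\T P'w,\\
(Dz+r)^\T u&=y^\T u+2y^\T D_\xi u+u^\T P'u-u^\T P'w .
\end{align*}
These five equations give (\ref{defect}).

On a forest, $W_B=W$ for all activities, before and after pinning. By lemma \ref{pin}, the left side of (\ref{defect}) is then $-(\xi^\T z)^2=-(W_Bz)_i^2$. Hence $Q_i=0$.
\end{proof}

\section{Comparison with trees}
In this section we fix a model $(t,S)$ and measure distances $d(\cdot,\cdot)$ in $G_S$. We call $(t,S)$ \emph{regular} if, for every $t'\ge t$, the matrix $H$ of $G_S$ at the exact densities of $(t',S)$ satisfies $H\succeq\delta/2$. Our aim is to bound $\sum_i|Q_i|$ for regular models. Although the sum has up to $N$ terms, the bound must not depend on $N$.

\subsection{Decay along paths}
The following estimate is standard \cite{DMS}.

\begin{lem}\label{decay}
Let $M_{jk}=0$ whenever $d(j,k)>1$, and let $\|M\|,\|M^{-1}\|=O(1)$. Then the restriction of $M^{-1}f$ to the nodes at distance at least $q$ from the support of $f$ has norm $O(e^{-cq})\|f\|$.
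\end{lem}
\begin{proof}
Let $A\ge2$ bound both norms. Then $M^{-1}=A^{-2}\sum_{k\ge0}(I-A^{-2}M^\T M)^kM^\T$. The $k$th term has norm at most $(1-A^{-4})^k$, and it connects only nodes at distance at most $2k+1$.
\end{proof}

Let $\ell$ be the largest even integer with $2\ell<g$. For a node $i$, the edges having an endpoint within distance $\ell-1$ of $i$ form a tree. Let $T_i$ be the forest on $V\setminus S$ with these edges. We equip $T_i$ with the MRF that has couplings $J$ and the same densities $\rho$ as the model $(t,S)$.

Let $C^i$ be the matrix function (\ref{C}) of $T_i$, and put $E^i=C-C^i$. The matrix $E^i$ is a sum over edges whose endpoints are both at distance at least $\ell$ from $i$.

Let $\hat\xi^i$ be column $i$ of the matrix $W$ of $T_i$. Correlation coefficients of binary variables multiply along a tree. So if $i=k_0,k_1,\dots,k_q=k$ is a shortest path with $1\le q\le\ell$, then
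\begin{equation}
\hat\xi^i_k=(1-\rho_i)(1-\rho_k)\prod_{s=1}^{q}\kappa_{k_{s-1}k_s}\prod_{s=1}^{q-1}v_{k_s}. \label{path}
\end{equation}
Also $\hat\xi^i_i=-1$, and $\hat\xi^i_k=0$ for $d(i,k)>\ell$. In particular $\hat\xi^i_k=\hat\xi^k_i$.

\begin{lem}\label{tree}
If $g$ is large enough and $(t,S)$ is regular, then for every node $i$:
\begin{enumerate}
\item[(a)] $\|W_Be_i-\hat\xi^i\|=O(e^{-c\ell})$;
\item[(b)] $\sum_{k:\,d(i,k)\ge q}(\hat\xi^i_k)^2=O(e^{-cq})$ for all $q\ge0$;
\item[(c)] the covariance matrix of the MRF on $T_i$ has norm $O(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\tau_q=\max_i\sum_{k:\,d(i,k)=q}(\hat\xi^i_k)^2$. On the forest we have $(I-C^iP)\hat\xi^i=C^ie_i=Ce_i$. Therefore
\begin{equation}
\hat\xi^i=(I-CP)^{-1}Ce_i-(I-CP)^{-1}E^iP\hat\xi^i. \label{boundary}
\end{equation}
The first term is $W_Be_i$. The vector $E^iP\hat\xi^i$ has norm $O(\sqrt{\tau_\ell})$ and is supported at distance at least $\ell$ from $i$.

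Suppose that $\tau_\ell\le1$. Apply lemma \ref{decay} to both terms of (\ref{boundary}), on the nodes at distance $\ell/2$ from $i$. This gives $\tau_{\ell/2}=O(e^{-c\ell})$. If $j$ is the midpoint of a shortest path of length $\ell$ from $i$ to $k$, then (\ref{path}) gives $\hat\xi^i_k=\hat\xi^i_j\hat\xi^j_k\,\rho_j/(1-\rho_j)$. Hence
\begin{equation}
\tau_\ell\le\theta^{-2}\tau_{\ell/2}^2=O(e^{-c\ell}), \label{gap}
\end{equation}
which is less than $1$ for large $g$.

This argument applies to $(t',S)$ for every $t'\ge t$, so $\tau_\ell$ never takes the value $1$ on that range. It is continuous in $t'$, and it tends to zero as $t'\to\infty$ by (\ref{density}) and (\ref{path}). Thus $\tau_\ell<1$, and (\ref{gap}) holds. Now (a) follows from (\ref{boundary}). For $q\le\ell$, (b) follows from (a) and lemma \ref{decay}. For $q>\ell$ the sum in (b) is zero.

For (c), root the tree at $i$ and put $\zeta_k=(n_k-\rho_k)/\sqrt{v_k}$. Let $B_{kj}=\beta_{jk}$ if $j$ is the parent of $k$, and let $B_{kj}=0$ otherwise. By the Markov property, the coordinates of $(I-B)\zeta$ are uncorrelated and have variance at most one. The columns of $B^q$ have disjoint supports, and their nonzero entries are $\hat\xi^j_k\rho_j\rho_k/\sqrt{v_jv_k}$ with $d(j,k)=q$. So $\|B^q\|^2\le\theta^{-2}\tau_q$ for $q\ge1$. By (b), $(I-B)^{-1}=\sum_qB^q$ has norm $O(1)$. This bounds the covariance of $\zeta$, and hence that of $n$.
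\end{proof}

\subsection{The sum of the defects}
Put $\varepsilon=e^{-c\ell}$, with $c$ small enough for the estimates below.

\begin{lem}\label{sum}
Let $g$ be large enough. Suppose that $(t,S)$ and all $(t,S\cup\{i\})$ are regular, and that $\|W-W_B\|\le a\le1$ in the model $(t,S)$. Define $Q_i$ by (\ref{Q}) with $\xi=We_i$. Then, for every $y$,
\[
\sum_i|Q_i|=O(a+\varepsilon)\,\|y\|^2 .
\]
\end{lem}
\begin{proof}
We may assume that $\|y\|=1$. We put a hat on the quantities in (\ref{Q}) when they are formed on $T_i$ with $\hat\xi=\hat\xi^i$ and the same $y$. Thus
\[
\hat\rho=\rho+P\hat\xi,\qquad \hat P=\diag(\hat\rho),\qquad \hat C=C^i(\hat\rho),\qquad \hat W=(I-\hat C\hat P)^{-1}\hat C .
\]
By lemma \ref{algebra}, $\hat Q_i=0$. It is therefore enough to compare $Q_i$ and $\hat Q_i$ term by term.

The points $\rho,\rho',\hat\rho$ lie in $\mathcal B$. Regularity and lemma \ref{OZ} show that $W_B$, $W_B'$ and $(I-C'P')^{-1}$ have norm $O(1)$. By lemma \ref{finite}, pinning $i$ multiplies the variance of any function of the other spins by at most $L$. So lemmas \ref{tree}(c) and \ref{OZ} show that $\hat W$ and $(I-\hat P\hat C)^{-1}$ have norm $O(1)$. By lemma \ref{tree}(a),
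\begin{equation}
\|P'-\hat P\|+\|C(\rho')-C(\hat\rho)\|=O(a+\varepsilon). \label{close}
\end{equation}

Let $\Xi$ be the matrix with columns $\hat\xi^i$. Let $\Xi^{\rm far}$ keep only its entries with $d(i,k)\ge\ell/2$. For a matrix $A$, let $|A|_*$ be the largest Euclidean norm of a row. Since $W$, $\Xi$ and $\Xi^{\rm far}$ are symmetric, lemma \ref{tree} gives
\begin{equation}
|W|_*+|\Xi|_*=O(1),\qquad |W-\Xi|_*=O(a+\varepsilon),\qquad |\Xi^{\rm far}|_*=O(\varepsilon). \label{rows}
\end{equation}
For a family of vectors $f=(f^i)_i$, put $[f]=(\sum_i\|f^i\|^2)^{1/2}$. We say that $A$ \emph{controls} $f$ if
\[
|f^i_k|=O\Big(\sum_{j,j'\in N[k]}|A_{ji}|\,|y_{j'}|\Big).
\]
Squaring and summing first over $i$ shows that in this case $[f]=O(|A|_*)$.

\emph{The second and third terms of (\ref{Q}).}
The families $D_\xi y,u,r$ are controlled by $W$, and $D_{\hat\xi}y,\hat u,\hat r$ are controlled by $\Xi$. In
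\[
u-\hat u=(C(\rho')-C(\hat\rho))y+(E^i(\hat\rho)-E^i(\rho))y,
\]
the first summand is controlled by $W-\Xi$ and the second by $\Xi^{\rm far}$. Together with (\ref{close}) and (\ref{rows}), this gives
\begin{equation}
[D_\xi y-D_{\hat\xi}y]+[u-\hat u]+[r-\hat r]=O(a+\varepsilon). \label{families}
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{close}), these two terms contribute $O(a+\varepsilon)$ to $\sum_i|Q_i-\hat Q_i|$.

\emph{The first term.}
The derivatives $\partial_{e_i}C$ and $\partial_{e_i}C^i$ are equal, because $T_i$ contains all edges at $i$. What remains is a sum of Taylor remainders
\[
\mathcal R(\omega)=\phi(\rho+\omega)-\phi(\rho)-\partial_\omega\phi(\rho),
\]
one for each node or edge summand $\phi$ of (\ref{C}). They are evaluated at $\omega=P\xi$ on the graph and at $\hat\omega=P\hat\xi$ on the forest. Let $|\cdot|$ be the norm on the one or two coordinates involved in $\phi$. Since the second derivatives of $\phi$ are bounded,
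\[
\|\mathcal R(\omega)-\mathcal R(\hat\omega)\|=O\big((|\omega|+|\hat\omega|)\,|\omega-\hat\omega|\big),\qquad
\|\mathcal R(\hat\omega)\|=O(|\hat\omega|^2).
\]
By (\ref{rows}), the first bound sums over $i$ to $O(a+\varepsilon)$. The second is needed only when the edge of $\phi$ is missing from $T_i$, and its sum over those $i$ is $O(\varepsilon^2)$. Multiplying by $|y|^2$ and summing over $\phi$ gives $O(a+\varepsilon)$.

\emph{The fourth term.}
By (\ref{families}), replacing $r^\T W_B'r$ by $\hat r^\T W_B'\hat r$ costs $O(a+\varepsilon)$ in total. Next,
\[
W_B'-\hat W=(I-C'P')^{-1}(C'-\hat C)(I-\hat P\hat C)^{-1}+W_B'(P'-\hat P)\hat W .
\]
This is checked by multiplying by $I-C'P'$ on the left and by $I-\hat P\hat C$ on the right. Here $C'-\hat C=C(\rho')-C(\hat\rho)+E^i(\hat\rho)$, so (\ref{close}) gives
\[
|\hat r^\T(W_B'-\hat W)\hat r|=O(a+\varepsilon)\|\hat r\|^2+O(1)\,\|\hat r\|\,\|E^i(\hat\rho)(I-\hat P\hat C)^{-1}\hat r\| .
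\]
Let $\hat r^{\rm far}$ be the restriction of $\hat r$ to the nodes at distance more than $\ell/2$ from $i$. The matrix $E^i$ acts only on coordinates at distance at least $\ell$. By lemma \ref{decay}, the last norm is therefore $O(\varepsilon\|\hat r\|+\|\hat r^{\rm far}\|)$. The family $\hat r^{\rm far}$ is controlled by $\Xi^{\rm far}$. Summing over $i$ gives $O(a+\varepsilon)$ once more.
\end{proof}

\section{Comparison of the two Hessians}
\subsection{Derivation of the comparison}
\begin{thm}\label{main}
For every $\Delta$, $K$ and $\delta\in(0,1]$ there are $g_0$ and $c>0$ with the following property. Let $G$ have degrees at most $\Delta$ and girth at least $g\ge g_0$, and let $|J_{ij}|\le K$. Suppose that
\[
\delta_B\ge\delta\qquad\text{or}\qquad\chi\le1/\delta .
\]
Then
\[
\|\nabla^2F(m)-\nabla^2F_B(m)\|\le e^{-cg}\qquad\text{for all }m\in(-1,1)^V .
\]
In particular, $\|R(h)^{-1}-H(m(h))\|\le e^{-cg}$ for every field $h$.
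\end{thm}
\begin{proof}
Fix $h$ and consider the models $(t,S)$ of section \ref{occupation}. Let $X(t,S)=W-W_B$, where $W_B$ is evaluated at the exact densities of $(t,S)$. Put
\[
a(t)=\max_S\|X(t,S)\|.
\]
We bound $a(t)$ by following it from $t=\infty$ down to $t=0$.

\emph{Step 1: the limit $t\to\infty$.}
In this limit $\rho\to0$, $H\to I$ and $W_B\to C(0)$. The entry $W_{jk}$ tends to $\alpha_{jk}-1$ on an edge, and to $0$ for other pairs $j\ne k$. The diagonal entries of $C(0)$ are $-1$ by lemma \ref{smooth}. Its entry on an edge depends only on the coupling of that edge, and it equals $\alpha_{jk}-1$ because $W=W_B$ for a single edge. Hence $a(t)\to0$.

So there is a smallest $t_0\ge0$ such that, for all $t\ge t_0$, every model $(t,S)$ is regular and $a(t)\le1$.

\emph{Step 2: a differential inequality.}
Let $t>t_0$ and let $z$ be a unit vector. Write $\xi^i=We_i$, $D_i=I+D_{\xi^i}$ and $X^i=X(t,S\cup\{i\})$. Since $-d/dt=\sum_i\lambda_i\,\partial/\partial\lambda_i$, lemmas \ref{pin} and \ref{algebra} give
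\begin{equation}
-\frac d{dt}z^\T Xz=\sum_i\rho_i\Big[z^\T D_i(X^i-X)D_iz+z^\T D_{\xi^i}XD_{\xi^i}z+(Wz)_i^2-(W_Bz)_i^2+Q_i\Big]. \label{flow}
\end{equation}
Here $Q_i$ is formed with $y=(I-PC)^{-1}z$, which has norm $O(1)$.

The function $a$ is locally Lipschitz. Take $t$ at which it is differentiable. Choose $S$, a unit vector $z$ and a sign $\sigma$ such that $\sigma X(t,S)z=a(t)z$. The function $t'\mapsto a(t')-\sigma z^\T X(t',S)z$ is nonnegative and vanishes at $t$. So $-a'(t)$ is $\sigma$ times the right side of (\ref{flow}).

We have $\sigma X^i\preceq aI$ and $(aI-\sigma X)z=0$. Therefore
\[
\sigma z^\T D_i(X^i-X)D_iz\le(D_iz)^\T(aI-\sigma X)(D_iz)=(D_{\xi^i}z)^\T(aI-\sigma X)(D_{\xi^i}z).
\]
It follows that $\sigma$ times the first two terms in the bracket of (\ref{flow}) is at most $a\|D_{\xi^i}z\|^2$. Moreover,
\[
\sum_i\|D_{\xi^i}z\|^2\le\|W\|^2=O(1),\qquad
\sum_i\big|(Wz)_i^2-(W_Bz)_i^2\big|\le\|Xz\|\,\|(W+W_B)z\|=O(a).
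\]
Lemma \ref{sum} bounds $\sum_i|Q_i|$, and (\ref{density}) gives $\rho_i\le\Lambda e^{-t}$. Hence, for a constant $A=O(1)$ and almost every $t>t_0$,
\[
-a'(t)\le Ae^{-t}\,(a(t)+\varepsilon).
\]
Integrating from $t$ to $\infty$ and using step 1, we obtain
\begin{equation}
a(t)\le e^{A}\varepsilon\qquad(t\ge t_0). \label{gronwall}
\end{equation}

\emph{Step 3: $t_0=0$.}
Let $t\ge t_0$. Since $\Gamma=P+PWP$ and $\Gamma_B=P+PW_BP$,
\[
\Gamma^{-1}-\Gamma_B^{-1}=-(I+WP)^{-1}X\,(I+PW_B)^{-1}.
\]
The matrix $(I+PW_B)^{-1}=I-PC$ has norm $O(1)$, and so does its transpose. For large $g$, (\ref{gronwall}) then shows that $(I+WP)^{-1}$ has norm $O(1)$. Thus, in every model $(t,S)$ with $t\ge t_0$,
\begin{equation}
\|\nabla^2_\rho F-\nabla^2_\rho F_B\|=\|\Gamma^{-1}-\Gamma_B^{-1}\|=O(\varepsilon). \label{hess}
\end{equation}

If $\delta_B\ge\delta$, then $H\succeq\delta$ in all these models. If $\chi\le1/\delta$, then $R^{-1}\succeq\delta$ in all of them, and (\ref{hess}) gives $H\succeq\delta-O(\varepsilon)$. In either case, for large $g$, we have $H\succeq3\delta/4$ for all $S$ and $a\le1/2$ at $t=t_0$. By continuity and the minimality of $t_0$, it follows that $t_0=0$.

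The theorem is (\ref{hess}) for $t=0$ and $S=\emptyset$, after decreasing $c$ and increasing $g_0$. Its last assertion follows by multiplying on both sides by $\diag(s)$, which has norm at most one.
\end{proof}

\begin{cor}\label{threshold}
Under the hypotheses of theorem \ref{main}, $|\delta_B-1/\chi|\le e^{-cg}$. Consequently, for any sequence of models with bounded degrees, bounded couplings and girth tending to infinity,
\[
\max(\delta_B,0)-1/\chi\longrightarrow0 .
\]
\end{cor}
\begin{proof}
The first assertion holds because $1/\chi=\inf_h\lambda_{\min}(R(h)^{-1})$. For the second, fix $\delta>0$. Once the girth is large, either the first assertion applies or both numbers lie in $[0,\delta)$.
\end{proof}

For example, suppose that in each model of such a sequence LBP has two fixed points for some field. Then $\delta_B\le0$, and so $\chi\to\infty$.

The girth condition cannot be dropped. On the complete graph with four nodes we always have $\chi\le4$. But for equal couplings with $\tanh J>1/2$, formula (\ref{H}) at $m=0$ shows that $\delta_B<0$.

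\subsection{Relation to earlier results}
The condition $\delta_B>0$ can be read in terms of the secondary messages of \cite{WF}. Let $\mathcal M(m)$ be the matrix on directed edges that sends $k\to i$ to $i\to j$ with weight $\beta_{ij}(m)$, for $j\ne k$. The zeta function formula of \cite{WFzeta} is
\[
\det(I-\mathcal M)=\det H\prod_{ij\in E}(1-\beta_{ij}^2).
\]
The matrix $H$ extends continuously to $[-1,1]^V$ and equals $I$ at the corners. Hence $\delta_B>0$ exactly when $1$ is not an eigenvalue of $\mathcal M(m)$ for any $m$ in the closed cube.

The inverse Bethe Hessian is the linear response estimate of the covariance \cite{WT}. For ferromagnets at high temperature it is known to bound the exact susceptibility from above \cite{SKZ}. Theorem \ref{main} gives a two-sided estimate for couplings of both signs.

Chen, Liu, Mani and Moitra \cite{CLMM} transfer spectral independence from trees to graphs of large girth. They assume strong spatial mixing and decay of the sum of the absolute influences on the tree. Under our hypothesis that sum may grow exponentially, and only the sum of squares decays (lemma \ref{tree}). The value of $\delta_B$ also depends on the signs of the long cycles, so it is not determined by the tree.

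Other results allow cancellations through the spectrum of the coupling matrix $J$. The condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ implies functional inequalities and fast mixing \cite{BB,EKZ}. Refinements and sparse versions are given in \cite{AKV,LMRW}, and Montanari and Ren \cite{MR} compute the free energy under a spectral condition. Results of this kind apply to many graphs with short cycles, and their conditions are sufficient ones. Corollary \ref{threshold} requires large girth, and it gives a condition that is also necessary.

Our proof borrows a method from this literature. Lowering the activities while pinning occupied nodes is the field dynamics of \cite{CFYZ}, in the form given by Chen and Eldan \cite{CE}. Bounding a covariance backwards along such a process is the trickle-down method \cite{AKV,CCCYZ}. We apply the method to the difference between the exact and the Bethe correlations. Lemma \ref{sum} is the estimate that makes this possible.

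\section{Partition function, marginals and sampling}
\subsection{Accuracy of the Bethe approximation}
\begin{thm}\label{accuracy}
Under the hypotheses of theorem \ref{main}, with suitable $g_0$ and $c$, LBP has a unique fixed point for every field $h$, and the following hold.
\begin{enumerate}
\item[(a)] $|\log Z(h)-\log Z_B(h)|\le Ne^{-cg}$.
\item[(b)] There is a field $h'$ with $\max_i|h_i'-h_i|\le e^{-cg}$ whose node beliefs are the exact marginals $p_i$ at $h$.
\item[(c)] The beliefs $b_i$ at $h$ satisfy $N^{-1}\sum_i(p_i(+)-b_i(+))^2\le e^{-cg}$.
\end{enumerate}
\end{thm}
\begin{proof}
By corollary \ref{threshold}, for large $g$ we have both $\delta_B\ge\delta/2$ and $\chi\le2/\delta$. In particular the fixed point is unique. Write $\varepsilon=e^{-cg}$.

(a) Put $\varphi=F-F_B$ and $\psi=\frac\varepsilon2\sum_i(1-m_i^2)$. By theorem \ref{main}, $\varphi+\psi$ is concave and $\varphi-\psi$ is convex. As $m$ tends to a corner $x$ of the cube, both $F$ and $F_B$ tend to $-\sum J_{ij}x_ix_j$. So $\varphi\pm\psi$ tend to zero at the corners. It follows that $|\varphi|\le\psi\le N\varepsilon/2$. Taking Legendre transforms gives (a).

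(b) Put $h'=\nabla F_B(m(h))$ and fix a node $k$. Consider any induced subgraph of $G-k$, with any fields. There $\Gamma$ and $\Gamma_B$ have norm $O(1)$, so theorem \ref{main} gives $\|\Gamma-\Gamma_B\|=O(\varepsilon)$. Two neighbours of $k$ are at distance at least $g-2$ in this subgraph. By lemma \ref{smooth}, $\|H\|=O(1)$, so lemma \ref{decay} applies to $H$. Hence the exact covariance of these two neighbours is $O(\varepsilon)$.

Let $\mu$ be the law of the spins $n_1,\dots,n_d$ on $N(k)$ in the model on $G-k$ with field $h$. By the last paragraph, the covariance of two of these spins, given any set of the others, is $O(\varepsilon)$. Reveal $n_2,\dots,n_d$ one at a time and use the law of total covariance. This gives $\operatorname{Cov}(n_1,f)=O(\varepsilon)$ for every function $f(n_2,\dots,n_d)$ with values in $[0,1]$. By induction, $\mu$ is within $O(\varepsilon)$ in total variation of the product of its marginals.

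In the model on $G$, the law of the spins on $N[k]$ is proportional to
\[
\mu\cdot\exp\Big(h_kx_k+\sum_{j\in N(k)}J_{kj}x_kx_j\Big).
\]
Replace $\mu$ by the product of its marginals. This changes the densities on $N[k]$, and the log-odds at $k$, by $O(\varepsilon)$, uniformly in $h_k$. The result is an MRF on a star, with field $h_k$ at its centre. Now
\[
\frac{\partial F_B}{\partial m_k}=\frac12\log\frac{\rho_k}{1-\rho_k}+\frac12\sum_{j\in N(k)}\frac{\partial U_{kj}}{\partial\rho_k}.
\]
This expression equals $h_k$ at the densities of the star, where the Bethe approximation is exact. It equals $h_k'$ at the densities of $G$. By lemma \ref{smooth}, $h_k'-h_k=O(\varepsilon)$.

(c) Let $m_B$ solve $\nabla F_B(m_B)=h$. Since $\nabla^2F_B\succeq\delta/2$, we have $\|m(h)-m_B\|\le2\|h'-h\|/\delta$. Now apply (b), and adjust $c$ and $g_0$ to absorb the constants.
\end{proof}

The ratio $Z/Z_B$ is the sum $\Theta$ of the loop series in \cite{WF}. So (a) says that $|\log\Theta|\le Ne^{-cg}$, although the terms of $\Theta$ may have both signs.

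A few short cycles do not affect this conclusion.

\begin{cor}
Consider a sequence of models with bounded degrees and couplings, in which the number of cycles of each fixed length is $o(N)$. If $\delta_B$ or $1/\chi$ is bounded below by a positive constant, then $\sup_h|\log Z(h)-\log Z_B(h)|=o(N)$.
\end{cor}
\begin{proof}
Fix $g$. Choose a node on each cycle shorter than $g$, and set the couplings at these nodes to zero. This changes $\log Z$ and $\log Z_B$ by at most $K\Delta$ per chosen node. The chosen nodes are now isolated, and theorem \ref{accuracy} applies to the subgraph induced by the others. Let $N\to\infty$ and then $g\to\infty$.
\end{proof}

\subsection{Glauber dynamics}
At each step, the Glauber dynamics resamples the spin at a uniformly chosen node from its conditional law.

\begin{cor}\label{mixing}
(a) Under the hypotheses of theorem \ref{main}, with suitable $g_0$, the Glauber dynamics mixes in $O(N\log N)$ steps whenever $\max_i|h_i|\le K$.

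(b) Consider a sequence of models with bounded degrees and couplings, girth tending to infinity, and $\limsup\delta_B\le0$. Then there are fields for which the relaxation time divided by $N$ tends to infinity.
\end{cor}
\begin{proof}
(a) We use the theorem of Chen, Liu and Vigoda \cite{CLV}. For a spin system with positive weights and bounded degrees, it gives mixing time $O(N\log N)$ under two conditions, both required under every conditioning: the marginals are bounded below, and the largest eigenvalue of the influence matrix is bounded above. The first holds because couplings and fields are bounded. The second holds because the influence matrix is similar to $R-I$, and $\chi\le2/\delta$.

(b) For a unit vector $z$, the function $\sum_iz_ix_i/s_i$ has variance $z^\T Rz$ and Dirichlet form at most $1/N$. So the relaxation time is at least $N\lambda_{\max}(R(h))$. By corollary \ref{threshold}, $\chi\to\infty$.
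\end{proof}

\subsection{Example}
For weak couplings, convexity can be checked using only the upper end of the spectrum of $J$. Here $J$ is the symmetric matrix with entries $J_{ij}$ on the edges and zero elsewhere.

\begin{cor}\label{spectral}
There is an absolute constant $c_0>0$ such that, for $0<\eta\le1$, the conditions
\[
\lambda_{\max}(J)\le1-\eta,\qquad \max_i\sum_jJ_{ij}^2\le\frac12,\qquad \max_{ij}|J_{ij}|\le c_0\eta
\]
imply $\delta_B\ge\eta/4$. Hence theorems \ref{main} and \ref{accuracy} and corollary \ref{mixing}(a) apply if the girth is large in terms of $\Delta$ and $\eta$.
\end{cor}
\begin{proof}
In this proof the implied constants are absolute. Expanding (\ref{kappa}) gives $\kappa_{ij}=4J_{ij}+8J_{ij}^2m_im_j+O(|J_{ij}|^3)$, uniformly in $m$. By (\ref{H}),
\[
H_{ii}\ge1,\qquad H_{ij}=-s_is_j\big(J_{ij}+2J_{ij}^2m_im_j+O(|J_{ij}|^3)\big).
\]
Given $z$, put $y_i=s_iz_i$. Then $z_i^2\ge(1+m_i^2)y_i^2$, and
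\[
\sum_{i,j}2J_{ij}^2\,m_iy_i\,m_jy_j\le2\sum_im_i^2y_i^2\sum_jJ_{ij}^2\le\sum_im_i^2y_i^2 .
\]
Therefore
\[
z^\T Hz-\frac\eta4\|z\|^2\ge\sum_iy_i^2\Big[\Big(1-\frac\eta4\Big)(1+m_i^2)-(1-\eta)-m_i^2-O(c_0\eta)\Big].
\]
The bracket is at least $\eta/2-O(c_0\eta)$, which is nonnegative for small $c_0$.
\end{proof}

Take a $d$-regular graph with couplings $\pm b/\sqrt d$, and suppose that its signed adjacency matrix has largest eigenvalue at most $2\sqrt d$. Every $d$-regular graph has such a signing \cite{MSS}. The antiferromagnet on a non-bipartite Ramanujan graph \cite{LPS} is another instance. Corollary \ref{spectral} applies for every $b<1/2$, once $d$ is large in terms of $b$ and the girth is large in terms of $b$ and $d$.

At large girth, the spectrum of every signing has width at least $4\sqrt{d-1}-o(1)$. The condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ therefore reaches at most about $b=1/4$. Uniqueness on the tree for all fields requires $b$ of order $1/\sqrt d$. The value $1/2$ comes from the simple estimate in corollary \ref{spectral}, and we do not claim that $\delta_B$ vanishes there.

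\section{Concluding remarks}
For bounded degrees, bounded couplings and large girth, the explicit matrix (\ref{H}) locates the threshold at which the exact susceptibility stops being bounded uniformly in the field. At any fixed margin below this threshold, LBP has a unique fixed point, that fixed point is accurate, and sampling at bounded fields is fast. In this setting, these results account for the link between the behaviour of LBP and its accuracy that was raised in \cite{WF}, as far as fixed points are concerned.

Several questions remain. First, the girth that we require depends on the degree and on the margin $\delta$, so dense models and the borderline case $\delta_B=0$ are not covered. Second, $\delta_B$ refers to the worst field. For a given field, the proof of theorem \ref{main} uses its hypothesis only for the models $(t,S)$, and a version that needs only typical sets $S$ might reach lower temperatures. Third, when $\delta_B<0$ we do not know whether $\log Z\le\log Z_B+o(N)$ holds for all frustrated models of large girth.

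\end{document}
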